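# THE CRITICAL RÉNYI ORDER FOR GENERALIZED MAXIMUM LIKELIHOOD ESTIMATION OF NORMAL MIXTURE DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* For independent unit-variance normal observations with deterministic means in a weak $\ell_p$ ball, the generalized maximum likelihood estimator of the average density is known to converge in squared Hellinger distance at the rate $n^{-p/(1+p)}$, up to a logarithmic factor. We determine how far the loss can be strengthened. In the power (Rényi) divergence of order $\alpha>0$, the estimator attains the minimax rate $n^{-p/(1+p)}$ when $\alpha<\alpha_p$, where $\alpha_p\in(1,\sqrt2)$ solves $(1+p)(\alpha-1)^2(\alpha+1)=1+\alpha-\alpha^2$. This covers the Kullback-Leibler loss for every $p>0$. For $\alpha>\alpha_p$ the estimator is polynomially suboptimal, and we find the exact exponent of its worst-case rate in probability. In particular, it is not uniformly consistent in chi-square. A tuning-free modification recovers the minimax rate at all orders, up to a logarithmic factor when $\alpha>2$. With i.i.d. means, maximum likelihood already loses the rate at $\alpha=1$, and every estimator loses it for $\alpha>1+p$.

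*Key words and phrases:* Convergence rate, Kullback-Leibler divergence, lower bound, maximum likelihood, mixture density, Rényi divergence, sparse normal means.

## 1. Introduction

This paper concerns the limits of accuracy of the generalized maximum likelihood estimator (GMLE) of Kiefer and Wolfowitz (1956) as an estimator of the average density $f_n$ of independent normal observations. Its accuracy is usually measured by the Hellinger distance, which hardly penalizes an estimate $\hat f_n$ for being far too small on a set of small probability. Such errors matter when the fitted density is evaluated at new data. The excess logarithmic loss on a replicate of the experiment is the Kullback-Leibler (KL) divergence, and the moments of $f_n/\hat f_n$ on the replicate are given by the Rényi divergences of order greater than one.

The Hellinger theory is well developed. Following Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001), Zhang (2009) obtained the squared Hellinger rate $n^{-p/(1+p)}(\log n)^{(2+3p)/(2+2p)}$ under a weak $p$-th moment condition, for every $p>0$ and for deterministic and random means alike. Saha and Guntuboyina (2020) extended it to higher dimensions, and Kim and Guntuboyina (2022) showed that the power of $n$ is optimal for i.i.d. data. Sharp logarithmic factors for light tails are given by Chen and Wu (2026), Hundrieser and Manole (2026) and Wang and Li (2026). Han, Martínez León and Qian (2026) proved local Hellinger bounds without tail conditions.

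Less is known about stronger losses. Ghosh, Guntuboyina, Mukherjee and Tran (2026) obtained the KL rate $(\log n)^3/n$ for i.i.d. data with a compactly supported mixing distribution. Zhang and Volgushev (2026) studied the chi-square loss when the estimated mixing distribution is also confined to a compact set. We know of no bound for the GMLE in KL or a stronger loss under a weak moment condition.

We show that for deterministic means the power of $n$ in Zhang's rate survives up to an explicit Rényi order $\alpha_p>1$, and no further. Below $\alpha_p$ the GMLE is minimax up to a constant factor. Above $\alpha_p$ we construct mean vectors at which it loses a power of $n$, and we prove that no vector gives a larger power. The loss is due to the method, since a small correction of the GMLE removes it.

The stronger losses also separate the two models that Zhang's theorem treats together. For $0<p<2$, the range of interest for sparse means, the GMLE is rate optimal in KL when the means are deterministic. When they are i.i.d., its worst-case KL risk tends to infinity.

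The main theorem is in Section 2. Section 3 treats arbitrary mean vectors, the corrected estimator and the i.i.d. case. Section 4 explains the mechanism, and Section 5 contains the proofs.

## 2. The Main Theorem

### 2.1. The model and the GMLE

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $h_G(x)=\int\varphi(x-t)\,dG(t)$. We observe

$$X_i=\theta_i+Z_i,\qquad Z_i\sim N(0,1),\qquad i=1,\dots,n,\tag{2.1}$$

where all the $\theta_i$ and $Z_i$ are independent. The target is $f_n=h_{G_n}$, where $G_n$ is the average of the distributions of the $\theta_i$. Unless stated otherwise, $\theta=(\theta_1,\dots,\theta_n)$ is deterministic, so that $f_n(x)=n^{-1}\sum_i\varphi(x-\theta_i)$. The GMLE is $\hat f_n=h_{\hat G_n}$, where $\hat G_n$ is an exact maximizer of $\prod_ih_G(X_i)$ over all distributions $G$ on $\mathbb R$.

For $p>0$ define

$$\mathscr G_p=\{G:\ G(|t|>x)\le x^{-p}\text{ for all }x>0\},\qquad\Theta_{n,p}=\{\theta\in\mathbb R^n:\ G_n\in\mathscr G_p\}.$$

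### 2.2. Power divergences

For $\alpha>0$ the power divergence (Cressie and Read (1984)) is

$$D_\alpha(f,g)=\int g\,\Psi_\alpha(f/g),\qquad\Psi_\alpha(r)=\frac{r^\alpha-1-\alpha(r-1)}{\alpha(\alpha-1)}\ge0,$$

with $\Psi_1(r)=r\log r-r+1$. Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Then

$$D_{1/2}=2d_H^2,\qquad D_1=\int f\log\frac fg,\qquad D_2=\frac12\int\frac{(f-g)^2}{g}.$$

The Rényi divergence is $(\alpha-1)^{-1}\log\{1+\alpha(\alpha-1)D_\alpha\}$, so the two divergences have the same order whenever either tends to zero. Comparing the functions $\Psi_\alpha$ near $r=0,1,\infty$ gives

$$c\,d_H^2\le D_\alpha\le CD_{\alpha'}\quad(0<\alpha\le\alpha'),\qquad D_\alpha\le Cd_H^2\quad(0<\alpha<1).\tag{2.2}$$

Here and below, $c$ and $C$ are positive constants that may depend on fixed parameters such as $\alpha$ and $p$, but not on $n$ or the means.

### 2.3. The critical order and convergence rates

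Throughout, $s=\alpha-1$ and $\gamma=1/(1+p)$. For $\alpha>1$ our exponents come from the quadratic form

$$Q(d,z)=s\alpha(d+z)^2-sd^2.$$

Define

$$\kappa(\alpha)=\sup_z\{Q(1,z)-z^2\}=\frac{(\alpha-1)^2(\alpha+1)}{1+\alpha-\alpha^2},\qquad1<\alpha<\frac{1+\sqrt5}2.\tag{2.3}$$

The supremum is infinite for $\alpha\ge(1+\sqrt5)/2$, and we set $\kappa(\alpha)=0$ for $\alpha\le1$. The function in (2.3) is increasing and $\kappa(\sqrt2)=1$. The *critical order* $\alpha_p\in(1,\sqrt2)$ is the solution of $\kappa(\alpha_p)=\gamma$. Also define

$$\lambda=\lambda(\alpha,p)=\max_{d^2+(1+p)z^2=1}Q(d,z)=\frac s2\Big\{s+\alpha\gamma+\sqrt{(s+\alpha\gamma)^2+4\alpha\gamma}\Big\}.\tag{2.4}$$

This is strictly increasing in $\alpha>1$ and equals $\gamma$ at $\alpha_p$.

**Theorem 1.** *Let the means in (2.1) be deterministic, and fix $p>0$ and $\alpha>0$.*

(i) *For all large $n$, with the infimum taken over all density estimators,*
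$$\inf_{g_n}\sup_{\theta\in\Theta_{n,p}}E_\theta D_\alpha(f_n,g_n)\ge c\,n^{-p/(1+p)}.$$

(ii) *If $\alpha<\alpha_p$, then*
$$\sup_{\theta\in\Theta_{n,p}}E_\theta D_\alpha(f_n,\hat f_n)\le C\,n^{-p/(1+p)}.$$

(iii) *If $\alpha\ge\alpha_p$, then for every $\varepsilon>0$,*
$$\sup_{\theta\in\Theta_{n,p}}P_\theta\{D_\alpha(f_n,\hat f_n)>n^{\lambda-1+\varepsilon}\}\to0,\qquad\sup_{\theta\in\Theta_{n,p}}P_\theta\{D_\alpha(f_n,\hat f_n)>n^{\lambda-1-\varepsilon}\}\to1.$$

**Remark 1.** The equation $\lambda=1$ has the root $\bar\alpha_p=\{(p^2+8p+8)^{1/2}-p\}/2\in(\sqrt2,2)$. The GMLE is uniformly consistent in probability for $\alpha<\bar\alpha_p$. For $\alpha>\bar\alpha_p$, which always includes chi-square, its loss tends to infinity in probability along a sequence of vectors in $\Theta_{n,p}$. For $p=1$ the two thresholds are $\alpha_1\approx1.34$ and $\bar\alpha_1\approx1.56$.

**Remark 2.** At $\alpha=1/2$, Theorem 1 shows that the power of $n$ in Zhang (2009) is optimal for deterministic means, and that the logarithmic factor can be removed from the risk. Our contribution concerns $\alpha\ge1$, and we claim no priority for the Hellinger case.

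## 3. Extensions of the Main Theorem

### 3.1. Arbitrary mean vectors

Part (ii) of Theorem 1 follows from a bound that needs no moment condition. For integers $j$, let $N_j$ be the number of means in $I_j=[j,j+1)$.

**Theorem 2.** *Let the means be deterministic, and fix $\alpha>0$ and $0<\kappa<\infty$.*

(i) *If $\kappa>\kappa(\alpha)$, then for all $n$ and all $\theta\in\mathbb R^n$,*
$$E_\theta D_\alpha(f_n,\hat f_n)\le\frac Cn\sum_jN_j^\kappa.$$

(ii) *If $\kappa<\kappa(\alpha)$, then for all large $n$ there is a vector $\theta$ with a single nonzero entry, of size $O(\sqrt{\log n})$, such that $E_\theta D_\alpha(f_n,\hat f_n)\ge n^{\kappa-1}$.*

For example, if $\theta$ has $k$ nonzero entries of arbitrary size, the KL risk is at most $C_\kappa(k+n^\kappa)/n$ for every $0<\kappa\le1$. For $\alpha>\sqrt2$, one nonzero mean is enough to make the risk diverge.

**Remark 3.** The large deviation inequality of Zhang (2009) bounds the probability that $d_H^2$ exceeds $t^2$ times its rate by $n^{-t^2}$. No such inequality holds for $D_\alpha$ at the same rate when $\alpha>1$. Indeed, Lemma 5 below with $a=1$ and $z$ large gives vectors in $\Theta_{n,p}$ for which $P_\theta\{D_\alpha(f_n,\hat f_n)\ge n\}\ge n^{-C}$.

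### 3.2. A modified GMLE

Let $\tilde f_n$ be the density proportional to

$$n\hat f_n(x)+\max_{i\le n}e^{-|x-X_i|}.$$

It depends on neither $\alpha$ nor $p$. Put $\ell_n=\{\log(en)\}^{(\alpha-2)_+/2}$, so that $\ell_n=1$ for $\alpha\le2$.

**Theorem 3.** *Fix $\alpha>0$ and $\kappa>0$. For all $n$ and all deterministic $\theta\in\mathbb R^n$,*
$$E_\theta D_\alpha(f_n,\tilde f_n)\le\frac{C\ell_n}n\sum_jN_j^\kappa.$$
*In particular, for every $p>0$ the risk is at most $C\ell_nn^{-p/(1+p)}$ on $\Theta_{n,p}$.*

The minimax chi-square risk over $\Theta_{n,p}$ therefore has exact order $n^{-p/(1+p)}$, although the GMLE is not uniformly consistent in this loss.

### 3.3. The i.i.d. case and related work

**Theorem 4.** *Let the $\theta_i$ be i.i.d. with distribution $G\in\mathscr G_p$, so that $f_n=h_G$. Fix $p>0$ and $\alpha>0$, and let $n$ be large.*

(i) *If $\alpha<1$, then $\sup_GED_\alpha(f_n,\hat f_n)\le Cn^{-p/(1+p)}$. If $\alpha\ge1$, then*
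$$\sup_GP\{D_\alpha(f_n,\hat f_n)\ge cn^{2/p-1}\}\ge1/4.$$

(ii) *If $\alpha<1+p$, some estimator depending on $(\alpha,p)$ has maximum risk at most $C\ell_nn^{-p/(1+p)}$.*

(iii) *If $\alpha>1+p$, every estimator has maximum risk at least $cn^{(\alpha-1)/(\alpha p)-1}$, which exceeds $n^{-p/(1+p)}$ by a power of $n$.*

The orders beyond which the exponent $p/(1+p)$ is lost are thus as follows.

| | GMLE | Best estimator |
|---|---|---|
| Deterministic means | $\alpha_p$ | never lost |
| I.i.d. means | $1$ (already lost at $1$) | $1+p$ |

**Remark 4.** The common scale is essential. Let $M=n^{1/p}$, $X_1\sim N(0,M^2)$ and $X_i\sim N(0,1)$ for $i>1$, as allowed in Theorem 3 of Zhang (2009). With probability tending to one, either $[M,2M]$ or $[4M,5M]$ is at distance at least $M/2$ from all observations. On that interval $f_n\ge c/(nM)$, while $\hat f_n\le\varphi(M/3)$ by Lemma 1 below. Hence $D_1\ge cn^{2/p-1}$.

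Hellinger bounds are usually converted to KL bounds by comparison inequalities. Theorem 5 of Wong and Shen (1995) requires a moment of $f_n/\hat f_n$, which is the quantity at issue here. The comparisons of Jia, Polyanskiy and Wu (2023) that preserve the rate up to logarithms require bounded or sub-Gaussian mixing distributions. Theorem 4(i) shows that a weak moment condition on $G_n$ cannot suffice for such a conversion. For bounded means, the logarithmic factor of Ghosh et al. (2026) in the i.i.d. model is sharper than our factor $n^\kappa$.

## 4. Discussion

The following informal calculation explains the form $Q$. Place $n^{d^2}$ means at the origin and one more at $\tau=(d+z)\sqrt{2\log n}$. With probability about $n^{-z^2}$, the extra observation falls within the range of the cluster. At a further cost of only $n^{-o(1)}$ in probability, the GMLE has no support point appreciably to the right of the origin. The right tail of $n\hat f_n$ is then about $n^{d^2}\varphi(x)$, and the hidden mean contributes

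$$\int\varphi^\alpha(x-\tau)\{n^{d^2}\varphi(x)\}^{-s}dx=n^{Q(d,z)}$$

to $nD_\alpha$. Taking expectations with a single cluster leads to (2.3). With $n^{z^2}$ separated clusters the event is likely to occur at least once, and these clusters fit into $\Theta_{n,p}$ when $d^2+(1+p)z^2<1$. This leads to (2.4).

The same picture explains why deterministic means are easier. Each of them produces an observation nearby, whereas a component of weight $1/n$ in an i.i.d. mixture may produce none. The failure occurs away from the data, so it does not conflict with the results of Jiang and Zhang (2009) on compound estimation, where $\hat f_n$ and its derivative are evaluated at the observations.

We have not determined the factors $n^{o(1)}$ in Theorem 1(iii), or whether $\ell_n$ is needed. Our upper bounds use the optimality conditions of the exact GMLE, so they do not cover the approximate maximizers allowed in Zhang (2009).

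## 5. Proofs

We need five lemmas. The first three give the upper bounds, and the last two construct the example. The lower bound on $\hat f_n(X_i)$ and the use of Jensen's inequality to bound $h'/h$ follow Jiang and Zhang (2009); we need local versions of the latter. The use of a bounded transform of the likelihood ratio in a convex model is as in van de Geer (1993). Adding a floor to a density estimate to control the KL loss is a standard device; see Barron, Györfi and van der Meulen (1992).

Write $F=nf_n$, $\hat F=n\hat f_n$, $\hat\mu=n\hat G_n$, $R=F/\hat F$ and $H=nd_H^2(f_n,\hat f_n)$. Let $F_j=F(x_j)$ be the maximum of $F$ on $[j,j+1]$. For $0<\eta\le1$ put

$$B_j=\sum_iEe^{-|\theta_i-j|},\qquad\hat B_j=\sum_ie^{-|X_i-j|},\qquad\Sigma_\eta=\sum_j\min(B_j,B_j^\eta).$$

Then $F_j\le CB_j$ and $E\hat B_j\le CB_j$. For deterministic means, Minkowski's inequality and $B_j\le e\sum_ke^{-|j-k|}N_k$ give

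$$\|\hat B_j\|_r\le C_rB_j\quad(r\ge1),\qquad\sum_jB_j^\kappa\le C_\kappa\sum_jN_j^\kappa\quad(\kappa>0).\tag{5.1}$$

If $G_n\in\mathscr G_p$, then $\sum_{|j|\ge y}B_j\le Cny^{-p}$ for $y\ge1$. The indices $|j|>n^\gamma$ therefore contribute at most $Cn^\gamma$ to $\Sigma_\eta$. By Hölder's inequality, those with $2^k\le|j|<2^{k+1}$ contribute at most $Cn^\eta2^{k(1-\eta/\gamma)}$, and $j=0$ contributes at most $n^\eta$. Thus

$$\Sigma_\eta\le Cn^\gamma,\qquad\sum_jN_j^\eta\le Cn^\gamma\qquad(0<\eta<\gamma).\tag{5.2}$$

The second bound is for deterministic means and follows from $N_j^\eta=\min(N_j,N_j^\eta)$ and $N_j\le eB_j$.

For $h(x)=\int\varphi(x-t)\,d\pi(t)$, let $d\pi_x(t)=\varphi(x-t)\,d\pi(t)/h(x)$. Then $h(x+u)=h(x)e^{-u^2/2}\int e^{u(t-x)}d\pi_x(t)$. The derivatives of $\log h$ at $x$ are thus the cumulants of $t-x$ under $\pi_x$, with $1$ subtracted from the second. By Jensen's inequality,

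$$h(x+u)\ge h(x)\exp\{-|u|\,|h'(x)/h(x)|-u^2/2\}.\tag{5.3}$$

We use the optimality condition of Lindsay (1983):

$$\sum_i\frac{\varphi(X_i-t)}{\hat F(X_i)}\le1\ \text{ for all }t,\quad\text{with equality on the support of }\hat\mu.\tag{5.4}$$

**Lemma 1.** *For every sample and every interval $J$,*

$$\hat F(X_i)\ge\varphi(0),\qquad\sum_iR(X_i)\le n,\qquad\sum_{X_i\in J}\frac1{\hat F(X_i)}\le\frac32(|J|+2).\tag{5.5}$$

*Every support point of $\hat\mu$ is within distance $2$ of an observation. For $\delta>0$, all $y$ and all $j$,*

$$\int e^{-\delta(t-y)^2}d\hat\mu(t)\le C_\delta\,e^{|y-j|}\hat B_j.\tag{5.6}$$

**Proof.** The three bounds in (5.5) follow from (5.4) by taking $t=X_i$, by integrating against $nG_n$, and by integrating over $J+[-1,1]$, respectively.

Let $\omega_i(t)$ be the $i$-th term in (5.4), so that $\int\omega_i\,d\hat\mu=1$. At a support point, $\sum_i\omega_i$ equals $1$ and has a nonpositive second derivative. Hence $\sum_i\omega_i(t)(X_i-t)^2\le1$, and so $\sum_i\omega_i(t)I\{|X_i-t|\le2\}\ge3/4$. Multiplying by a function $g(t)\ge0$ and integrating gives

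$$\int g\,d\hat\mu\le\frac43\sum_i\sup_{|t-X_i|\le2}g(t),$$

which implies (5.6). ∎

The next lemma controls the loss on cells where the data are dense. It allows random means.

**Lemma 2.** *Let $A=8e^2$. In model (2.1) there are random variables $V_j\ge1$ with the following property. For $\alpha>1$ put*

$$\mathcal J=\{j:F_j\le V_j\},\qquad W=H+\sum_{j\notin\mathcal J}\int_{I_j}FR^sI\{R>A\}.$$

*Then $\|V_j\|_r\le C_{r,\eta}(1+B_j)^\eta$ and $EW\le C_{\alpha,\eta}\ell_n\Sigma_\eta$ for all $r\ge1$ and $0<\eta\le1$.*

**Proof.** Set $V_j=1$ if $F_j\le1$. If $F_j>1$, then $B_j\ge c$, and we put $\Lambda_j=C_0\{\log(2+B_j+\hat B_j)\}^{1/2}\ge1$ with a large universal $C_0$.

*Step 1: smoothness.* Suppose $F_j>1$. Let $h=F$, or let $h=\hat F$ and suppose that $I_j$ contains an observation. We claim that on $I_j$

$$|(\log h)'|\le\Lambda_j,\qquad|(\log h)^{(k)}|\le C_k\Lambda_j^k.\tag{5.7}$$

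By (5.6) or the definition of $B_j$, for $x\in[j,j+1]$,

$$\int e^{(t-x)^2/4}d\pi_x(t)\le C(B_j+\hat B_j)/h(x).$$

Some $y\in[j,j+1]$ has $h(y)\ge\varphi(0)$. Jensen's inequality gives $|h'(y)/h(y)|^2\le C\log(2+B_j+\hat B_j)$. By (5.3), the logarithm of the last display is then at most $C\log(2+B_j+\hat B_j)$ throughout $I_j$. This bounds the moments, and hence the cumulants, of $t-x$ under $\pi_x$ as required for (5.7).

*Step 2: definition of $V_j$.* Let $\nu=\sum_i\delta_{X_i}-F(x)dx$, and let $\Delta_j$ be the supremum of $|\nu(J)|$ over intervals $J\subset I_j$. For $F_j>1$ define

$$V_j=4e^{4\Lambda_j}(1+\Delta_j^2/F_j).$$

The number $n_j$ of observations in $I_j$ is a sum of independent indicators, and $En_j\le F_j$. Symmetrization and the Doob and Khintchine inequalities give $\|\Delta_j\|_r\le C_r\|n_j^{1/2}\|_r\le C_rF_j^{1/2}$. Also $e^{r\Lambda_j}\le C_{r,\eta}(2+B_j+\hat B_j)^\eta$ for all $r,\eta>0$. The bound on $\|V_j\|_r$ follows from the Cauchy-Schwarz and Jensen inequalities.

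*Step 3: dense cells.* Let $j\notin\mathcal J$, so that $\Delta_j<F_je^{-2\Lambda_j}/2$. Divide $I_j$ into $\lceil\Lambda_j\rceil\le e^{\Lambda_j}$ equal intervals $J$. By (5.7), $\int_JF\ge F_je^{-2\Lambda_j}$, so each $J$ contains at least $\frac12\int_JF>0$ observations. Thus (5.7) also holds for $\hat F$, and each of $F$ and $\hat F$ varies by a factor of at most $e$ on $J$. The last bound in (5.5) now gives $R\le C/|J|\le C\{\log(en)\}^{1/2}$ on $J$.

If $R>A$ somewhere on $J$, then $R>8$ on all of $J$, and $\int_JFR\le4e^2\sum_{X_i\in J}\{R(X_i)-4\}$. Therefore

$$W\le H+C\ell_nS,\qquad S=\sum_i\{R(X_i)-4\}_+.$$

*Step 4: the bound on $H+S$.* Fix a smooth nondecreasing function $\psi$ on $[0,\infty)$ that equals $r-1$ for $r\le3$, is constant for $r\ge4$, and satisfies $\psi(r)\le\min(r-1,3)$. Put $u=\psi(R)$. By (5.5), $\sum_iu(X_i)+S\le0$. Moreover $\psi(r)+1/r-1\ge(1-r^{-1/2})^2$ and $\int F/R=\int F$, so $\int Fu\ge H$. Hence

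$$H+S\le\sum_j\Big|\int_{I_j}u\,d\nu\Big|.\tag{5.8}$$

If $F_j\le1$, the $j$-th term has mean at most $6F_j\le C\min(1,B_j)$. If $1<F_j\le V_j$, it is at most $3(\Delta_j+2F_j)\le CV_j$.

Now let $j\notin\mathcal J$, let $H_j$ be the contribution of $I_j$ to $H$, and take norms of $u$ on $I_j$. Since $\psi(r)^2\le C(1-r^{-1/2})^2$, we have $\|u\|_2^2\le Ce^{\Lambda_j}H_j/F_j$. Since $v\mapsto\psi(e^v)$ has bounded derivatives, (5.7) gives $\|u^{(k)}\|_\infty\le C_k\Lambda_j^k$. Taylor expansion on intervals of length $\beta\le1$ and the equivalence of norms on polynomials of degree less than $k$ give, for $k\ge2$,

$$\|u\|_\infty+\|u'\|_\infty\le C_k\big(\beta^{-3/2}\|u\|_2+\beta^{k-1}\|u^{(k)}\|_\infty\big).$$

Take $\beta=F_j^{-1/k}$. Integration by parts bounds the $j$-th term of (5.8) by

$$\Delta_j(\|u\|_\infty+\|u'\|_\infty)\le\frac{C_k\Delta_j}{F_j^{1/2}}\Big(F_j^{3/(2k)}e^{\Lambda_j/2}H_j^{1/2}+\Lambda_j^k\Big)\le\frac{H_j}2+C_kF_j^{3/k}V_j.$$

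Choose $k\ge6/\eta$, use $EV_j\le C(1+B_j)^{\eta/2}$, and sum over $j$. This gives $E(H/2+S)\le C\Sigma_\eta$. ∎

The remaining cells are handled through distances to nearby observations. This is where deterministic means are needed. Let $\rho_j$ be the distance from $x_j$ to its $\lceil F_j\rceil$-th nearest observation. Define $w_j\ge0$ by $e^{-w_j^2/2}=\min(1,F_j)$, and put $z_j=(\rho_j-w_j-3)_+$.

**Lemma 3.** *Let the means be deterministic. Then $P\{z_j>z\}\le e^{-z^2/2}$ for $z\ge0$. Suppose further that $\alpha>1$ and that $q,\kappa>0$ satisfy*

$$qQ(d,z)<\kappa d^2+z^2\quad\text{for all }(d,z)\ne(0,0).\tag{5.9}$$

*Then $U_j=\min(1,F_j)\sup_{I_j}R^s$ satisfies $EU_j^q\le CB_j^\kappa$.*

**Proof.** Drop the subscript from $x_j,\rho_j,w_j,z_j$. Let $Y$ be the number of observations within distance $w+2$ of $x$. We first show that $P\{\rho\le w+2\}\ge1/3$.

If $F_j\ge1$, then $w=0$ and

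$$P\{|X_i-x|\le2\}\ge\varphi(x-\theta_i)\int_{-2}^2e^{-u^2/2}du\ge2\varphi(x-\theta_i).$$

So $EY\ge2F_j\ge2$. As $\operatorname{Var}Y\le EY$, Cantelli's inequality gives $P\{Y\ge F_j\}\ge1/3$.

If $F_j<1$ and some $|\theta_i-x|\le w+1$, then $P\{Y\ge1\}\ge2/3$. If $F_j<1$ and there is no such $i$, then

$$P\{|X_i-x|\le w+1\}\ge\varphi(|\theta_i-x|-w)\ge e^{w^2/2}\varphi(\theta_i-x).$$

Thus $EY\ge1$ and $P\{Y\ge1\}\ge1-1/e$.

Now $\rho$ is a 1-Lipschitz function of $(Z_1,\dots,Z_n)$, and $1/3>\Phi(-1)$. The Gaussian isoperimetric inequality (Borell (1975)) gives $P\{\rho\le w+3+u\}\ge\Phi(u)$ for $u\ge0$. This proves the first assertion.

Apply (5.5) to $[x-\rho,x+\rho]$. Some observation $y$ in this interval has $\hat F(y)\ge\max(1,F_j)/\{3(1+\rho)\}$. With $d=|\hat F'(y)/\hat F(y)|$, (5.3) yields

$$U_j\le\{3(1+\rho)\}^s\exp\{-\alpha w^2/2+sd(\rho+1)+s(\rho+1)^2/2\}.$$

We have $\rho\le w+z+3$ and the identity

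$$-\alpha w^2+2sd(w+z)+s(w+z)^2=Q(d,z)-\{w-s(d+z)\}^2.$$

Hence $2\log U_j\le Q(d,z)-\{w-s(d+z)\}^2+C(1+w+d+z)$. By (5.9), for small $\delta>0$ the form

$$(1-2\delta)(\kappa d^2+z^2)-qQ(d,z)+q\{w-s(d+z)\}^2$$

is positive definite in $(w,d,z)$. It dominates any linear function up to an additive constant, so

$$U_j^q\le C\exp\{(1/2-\delta)(\kappa d^2+z^2)-\kappa\rho\}.$$

Finally, Jensen's inequality, $\hat F(y)\ge\varphi(0)$ and (5.6) give

$$e^{(1/2-\delta)d^2}\le\frac{\varphi(0)}{\hat F(y)}\int e^{-\delta(t-y)^2}d\hat\mu(t)\le Ce^\rho\hat B_j.$$

Thus $U_j^q\le C\hat B_j^\kappa e^{(1/2-\delta)z^2}$. Hölder's inequality, (5.1) and the tail bound for $z$ complete the proof. ∎

We turn to the example. Define $b=b_m$ by $1-\Phi(b)=1/m$, so that $b^2\sim2\log m$. The process $\xi$ in the next proof is a truncated form of the score process of Hartigan (1985). We need it to stay negative on a long interval.

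**Lemma 4.** *Fix $0<\epsilon<1/4$. For large $m$ there is a permutation-invariant set $\mathcal A_m\subset\mathbb R^m$, of standard normal probability at least $e^{-Cb}$, whose points $y$ satisfy:*

(a) *$(1-\epsilon)b\le\max_iy_i\le b$ and $\min_iy_i\ge-2b$;*

(b) *$m^{-1}\sum_ie^{ty_i-t^2/2}\le1-m^{-1/2+\epsilon^2/2}$ for $\epsilon b\le t\le2b$;*

(c) *every $h_G$ with $\prod_i\{h_G(y_i)/\varphi(y_i)\}>1/e$ has $d_H(h_G,\varphi)\le Cm^{-1/2}\log m$.*

**Proof.** Condition a standard normal sample on its maximum being at most $b$, an event of probability at least $1/4$. The resulting variables $Y_i$ are i.i.d., with moment generating function $\mathcal M(t)=e^{t^2/2}\Phi(b-t)/\Phi(b)$. Put

$$\xi(t)=\{m\mathcal M(2t)\}^{-1/2}\sum_i\{e^{tY_i}-\mathcal M(t)\}.$$

The following moment bounds hold uniformly in $1\le t\le3b$.

First, $c\le E\xi(t)^2\le1$. Indeed $E\xi(t)^2=1-\mathcal M(t)^2/\mathcal M(2t)$, which increases in $t$ by log-convexity and tends to $1-1/e$ at $t=1$ as $m\to\infty$.

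Second, $E\xi'(t)^2\le(\log\mathcal M)''(2t)\le1$. The middle term is the variance of a $N(2t,1)$ variable conditioned on a half-line.

Third, since $Y_i\le b$ and $mP\{Y_1>b-1/b\}\to e-1$,

$$E\xi(t)^4\le3+\frac{16\mathcal M(4t)}{m\mathcal M(2t)^2}\le3+\frac{16e^{2tb}}{m\mathcal M(2t)}\le C.$$

The first and third bounds give $E|\xi(t)|\ge c$. As $E\xi(t)=0$, the Paley-Zygmund inequality applied to the negative part gives $P\{\xi(t)\le-2c_1\}\ge2c_1$ for a constant $c_1>0$. By the second bound, the oscillation of $\xi$ on an interval of length $c_1^2$ exceeds $c_1$ with probability at most $c_1$. So $\xi\le-c_1$ throughout such an interval with probability at least $c_1$.

These events are decreasing in each $Y_i$. Decreasing events of independent variables are positively correlated (Harris (1960)). Hence $\xi\le-c_1$ on all of $[1,2b]$ with probability at least $e^{-Cb}$. On this event, for $1\le t\le2b$,

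$$\frac1m\sum_ie^{tY_i-t^2/2}\le\frac{\Phi(b-t)}{1-1/m}-c_1m^{-1/2}e^{t^2/2}\Phi(b-2t)^{1/2}.$$

For $\epsilon b\le t\le b/2$, the subtracted term is at least $m^{-1/2+\epsilon^2+o(1)}$. For $t\ge b/2$, we have $\Phi(b-t)\le1-m^{-1/4+o(1)}$. This gives (b).

For the unconditioned sample, the two lower bounds in (a) fail with probability $O(1/m)$. Property (c) fails with probability at most $1/m$. This is the case $G_n=\delta_0$ of Theorem 1 and Remark 2 of Zhang (2009), whose proof, through (5.18)-(5.20) there, bounds the probability that any violating mixture exists. Since $1/m=o(e^{-Cb})$, the lemma follows. ∎

Let $T=(\log n)^2$ and $\Omega=\{\max_{i\le n}|Z_i|\le\log n\}$. The probability of $\Omega^c$ decreases faster than every power of $n$.

**Lemma 5.** *Fix $\alpha>1$, $0<a\le1$, $z>0$ and $\varepsilon>0$. Let $m=\lfloor n^a\rfloor$ and $\tau=(1+z)b_m$. Suppose that $\theta$ contains a block at $x_0$, meaning $m-1$ entries equal to $x_0$ and one equal to $x_0+\tau$, with all other entries at distance at least $T/2$ from $x_0$. For $n\ge n_0(\alpha,a,z,\varepsilon)$ there is an event $\mathcal E$, determined by the $m$ observations of the block, such that*

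$$P(\mathcal E)\ge m^{-z^2-\varepsilon},\qquad nD_\alpha(f_n,\hat f_n)\ge m^{Q(1,z)-\varepsilon}\ \text{ on }\mathcal E\cap\Omega.$$

**Proof.** Translate so that $x_0=0$. Let $Y_1,\dots,Y_m$ be the observations of the block, and put $\mathcal E=\{Y\in\mathcal A_m\}$, with $\epsilon$ in Lemma 4 to be chosen small. By permutation invariance and (a),

$$P(\mathcal E)=E\Big[I\{(Z_1,\dots,Z_m)\in\mathcal A_m\}\frac1m\sum_{i\le m}e^{\tau Z_i-\tau^2/2}\Big]\ge\frac{e^{-Cb}}me^{(1-\epsilon)\tau b-\tau^2/2}=m^{-z^2-2\epsilon(1+z)+o(1)}.$$

Now work on $\mathcal E\cap\Omega$. By Lemma 1, $\hat\mu=\hat\mu_0+\hat\mu_1$, where $\hat\mu_0$ is supported on $[-2b-2,b+2]$ and $\hat\mu_1$ on $\{|t|\ge T/3\}$. Consider the fraction of $\hat F(X_i)$ that comes from $\hat\mu_1$ when $i$ is in the block, or from $\hat\mu_0$ when it is not. It is at most $n\varphi(T/4)/\varphi(0)\le n^{-4}$. Integrating the equality in (5.4) against $\hat\mu_0$ shows that $\hat\mu_0$ has mass $m+O(n^{-3})$. Let $G_0$ be its normalization and $h=h_{G_0}$. Then

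$$\hat F(Y_i)=mh(Y_i)\{1+O(n^{-3})\}.$$

Condition (5.4) at $t=0$ gives $m^{-1}\sum_i\varphi(Y_i)/h(Y_i)\le1+O(n^{-3})$. By the inequality of arithmetic and geometric means, (c) applies to $h$. For $k=1,2$, it follows that

$$\Big|\int t^kdG_0\Big|=\Big|\int x^k(h-\varphi)\Big|\le d_H(h,\varphi)\Big\{2\int x^{2k}(h+\varphi)\Big\}^{1/2}\le m^{-1/2+o(1)}.$$

By Jensen's inequality, $h(y)/\varphi(y)\ge\exp\int(ty-t^2/2)\,dG_0(t)\ge1-m^{-1/2+o(1)}$ for $|y|\le2b$. With (b), this gives, for $\epsilon b\le t\le b+2$,

$$\sum_{i\le n}\frac{\varphi(X_i-t)}{\hat F(X_i)}\le\big(1-m^{-1/2+\epsilon^2/2}\big)\big(1+m^{-1/2+o(1)}\big)+n^{-4}<1.$$

By (5.4), $\hat\mu_0$ has no mass to the right of $\epsilon b$.

Consequently, for $\alpha\tau\le x\le\alpha\tau+1$,

$$\hat F(x)\le2m\varphi(x-\epsilon b)+n\varphi(T/4)=m^{1-\{\alpha(1+z)-\epsilon\}^2+o(1)},$$

while $1\ge F(x)\ge\varphi(x-\tau)=m^{-s^2(1+z)^2+o(1)}$. Since $\Psi_\alpha\ge0$ and $s\alpha\Psi_\alpha(r)\ge r^\alpha-\alpha r$,

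$$s\alpha\,nD_\alpha\ge\int_{\alpha\tau}^{\alpha\tau+1}F^\alpha\hat F^{-s}-\alpha\ge m^{Q(1,z)-2s\alpha(1+z)\epsilon+o(1)}-\alpha.$$

As $Q(1,z)>0$, a small choice of $\epsilon$ proves the lemma. ∎

**Proof of Theorem 2.** We prove more generally that, for $\alpha>1$, $0<q\le1$ and $\kappa$ satisfying (5.9),

$$E\{nD_\alpha(f_n,\hat f_n)\}^q\le C\sum_jN_j^\kappa.\tag{5.10}$$

We have $\Psi_\alpha(r)\le C(\sqrt r-1)^2+Cr^\alpha I\{r>A\}$, and $F_j\le\min(1,F_j)V_j$ for $j\in\mathcal J$. Therefore

$$(nD_\alpha)^q\le CW^q+C\sum_j(U_jV_j)^q.$$

Condition (5.9) still holds with $q$ replaced by $rq$, for some $r>1$. Hölder's inequality and Lemmas 2 and 3 give $E(U_jV_j)^q\le CB_j^{\kappa/r}(1+B_j)^{\kappa-\kappa/r}$. By (5.1) these terms sum to at most $C\sum_jN_j^\kappa$.

With $\eta=\min(\kappa,1)$, Lemma 2 and (5.1) give $EW^q\le C(\ell_n\sum_jN_j^\eta)^q$. If $q=1$, then (5.9) forces $s\alpha<1$, so $\ell_n=1$. If $q<1$, the factor $\ell_n$ is absorbed because $\sum_jN_j^\eta\ge n^\eta$. This proves (5.10).

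For $q=1$, condition (5.9) holds whenever $\kappa>\kappa(\alpha)$. This gives (i) for $\alpha>1$. For $\alpha\le1$, use (2.2) with an order $\alpha'>1$ such that $\kappa(\alpha')<\kappa$.

For (ii), apply Lemma 5 with $a=1$ and $x_0=0$. It gives $E(nD_\alpha)\ge\frac12n^{Q(1,z)-z^2-2\varepsilon}$ for large $n$. By (2.3), $z>0$ and $\varepsilon$ can be chosen so that the exponent exceeds $\kappa$. ∎

**Proof of Theorem 1.** (i) We use the standard hypercube argument. Let $K=\lfloor c_0n^\gamma\rfloor$ and $\theta_k=L_0(K+k)+\zeta_k$ for $k\le K$, where $\zeta_k\in\{0,1\}$. Set the other means to zero. Choose $L_0$ large and then $c_0$ small, so that $K(2L_0K+1)^p\le n$ and hence $\theta\in\Theta_{n,p}$.

Put $J_k=L_0(K+k)+[-1,0]$. For large $n$, $\int_{J_k}F$ exceeds $0.34$ if $\zeta_k=0$ and is less than $0.15$ if $\zeta_k=1$. Given $g_n$, estimate $\zeta_k$ by $I\{n\int_{J_k}g_n<1/4\}$. Each error contributes at least $c$ to $nd_H^2(f_n,g_n)$. Under the uniform prior on the $\zeta_k$, each error has probability at least $\Phi(-1/2)$. Now apply (2.2).

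(ii) Apply Theorem 2(i) and (5.2) with $\kappa(\alpha)<\kappa<\gamma$.

(iii) Let $q=\gamma/(\lambda+\varepsilon/2)<1$. By (2.4),

$$qQ(d,z)\le\frac{\lambda}{\lambda+\varepsilon/2}(\gamma d^2+z^2),$$

so (5.9) holds for some $\kappa<\gamma$. Then $E(nD_\alpha)^q\le Cn^\gamma$ by (5.10) and (5.2). Markov's inequality gives the first limit.

For the second limit, let $(d_0,z_0)$ attain the maximum in (2.4). Both coordinates can be taken positive, because the cross term of $Q$ is positive. For small $\delta>0$ put

$$a=(1-2\delta)d_0^2,\qquad z=z_0/d_0,\qquad K=\lfloor n^{(1-\delta)z_0^2}\rfloor.$$

Place blocks as in Lemma 5 at $T,2T,\dots,KT$, and set the remaining means to zero. For large $n$ we have $Km(2KT)^p\le n^{1-\delta}(2T)^p\le n$, so $\theta\in\Theta_{n,p}$.

Apply Lemma 5 with $\varepsilon'=\delta z_0^2/2$ in place of $\varepsilon$. The $K$ events are independent, and each has probability at least $n^{-(1-2\delta)z_0^2-\varepsilon'}$. With probability tending to one, at least one of them occurs together with $\Omega$. Then $nD_\alpha\ge cn^{(1-2\delta)\lambda-\varepsilon'}$, which exceeds $n^{\lambda-\varepsilon}$ for small $\delta$ and large $n$. ∎

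**Proof of Theorem 3.** By (2.2) we may assume $\alpha>1$. Let $v>0$ be any function with $L=\int v\le Cn$, and put $g=(\hat F+v)/(n+L)$. Then

$$1+s\alpha D_\alpha(f_n,g)=\frac{(1+L/n)^s}n\int F^\alpha(\hat F+v)^{-s}.$$

Since $r^\alpha I\{r\le A\}\le1+\alpha(r-1)+C(\sqrt r-1)^2$, the integral over $\{R\le A\}$ is at most $n+CH$. Hence

$$nD_\alpha(f_n,g)\le C\Big\{W+L+\sum_j\min(1,F_j)^\alpha V_j^\alpha\sup_{I_j}v^{-s}\Big\}.\tag{5.11}$$

This inequality holds for random means as well.

Take $v(x)=\max_ie^{-|x-X_i|}$, so that $L\le2n$, and let $\eta=\min(\kappa,1)$. On $I_j$,

$$e^{-\rho_j-1}\le v\le\min(1,e\hat B_j)\le(e\hat B_j)^\eta.$$

Thus $EL\le C\sum_jB_j^\eta$. The $j$-th summand in (5.11) is at most

$$CV_j^\alpha e^{-\alpha w_j^2/2+s(w_j+z_j)}\le C\min(1,F_j)V_j^\alpha e^{sz_j}.$$

Its mean is at most $CB_j^\eta$, by Lemmas 2 and 3 and the Cauchy-Schwarz inequality. The theorem follows from Lemma 2, (5.1) and (5.2). ∎

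**Proof of Theorem 4.** Put $M=n^{1/p}$ and $G^{(t)}=(1-1/n)\delta_0+n^{-1}\delta_t$. This distribution belongs to $\mathscr G_p$ for $0\le t\le M$.

(i) Lemma 2 gives $EH\le C\Sigma_\eta$, so the first claim follows from (5.2) and (2.2). Under $G^{(M)}$, with probability tending to $1/e$, all means are zero and all $|X_i|\le\log n$. On $[M,M+1]$ we then have $\hat f_n\le\varphi(M/2)$ by Lemma 1, while $f_n\ge\varphi(1)/n$. Thus $D_1\ge cM^2/n$, and (2.2) extends this to $\alpha\ge1$.

(ii) By (2.2) we may assume $1<\alpha<1+p$. Use (5.11) with

$$v(x)=\min\{1,(n^\gamma/|x|)^{(1+p)/\alpha}\},$$

for which $L\le Cn^\gamma$. Fix $\eta<\gamma$. By Lemma 2, the sum in (5.11) has mean at most

$$C\Sigma_\eta+C\sum_{|j|>n^\gamma}B_j(|j|/n^\gamma)^{s(1+p)/\alpha}\le Cn^\gamma+Cn^\gamma\sum_{k\ge0}2^{k\{s(1+p)/\alpha-p\}}.$$

The series converges because $s<p$. Also $EW\le C\ell_nn^\gamma$, which proves (ii).

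(iii) Let $t$ be uniform on the integers in $[M/2,M]$. Under each $G^{(t)}$, the law of the sample is at least $1/4$ times the standard normal law on $\mathbb R^n$. It therefore suffices to bound the average over $t$ of $D_\alpha(h_{G^{(t)}},g)$ from below for every fixed density $g$.

Put $y=n\int_{M/2}^\infty g$. Since $n\int_{M/2}^\infty h_{G^{(t)}}\le2$, (2.2) gives $nD_\alpha\ge cy-C$. Restricting the divergence to $[t,t+1]$ gives $nD_\alpha\ge c\int_t^{t+1}(ng)^{-s}-C$. By Jensen's inequality, the average of this over $t$ is at least $c(M/y)^s-C$. Finally,

$$\max\{y,(M/y)^s\}\ge M^{s/\alpha}=n^{s/(\alpha p)},$$

and $s/(\alpha p)>\gamma$ exactly when $\alpha>1+p$. ∎

## References

Barron, A. R., Györfi, L. and van der Meulen, E. C. (1992). Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Trans. Inform. Theory* **38**, 1437-1454.

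Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207-216.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. *J. Roy. Statist. Soc. Ser. B* **46**, 440-464.

Genovese, C. R. and Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. *Ann. Statist.* **28**, 1105-1127.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233-1263.

Ghosh, S., Guntuboyina, A., Mukherjee, S. and Tran, H.-S. (2026). Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196.

Han, Y., Martínez León, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

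Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56**, 13-20.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2**, 807-810.

Hundrieser, S. and Manole, T. (2026). Preprint, cited as reported in Wang and Li (2026).

Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647-1684.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887-906.

Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Statist.* **16**, 1461-1484.

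Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11**, 86-94.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48**, 738-762.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21**, 14-44.

Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339-362.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19**, 1297-1318.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
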